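# Sharp Limits to Moment Approximation of Bounded Random Dirichlet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Ongaro (2005) proposed to approximate the density of a random Dirichlet mean by the exponential of a polynomial of degree $m$, fitted to the moments, and left the accuracy of this method open. We treat $d$ bounded means simultaneously, with strength $a$ and base measures that give mass at most $p<1$ to every slab of a fixed, sufficiently small width. With $\beta=a(1-p)$, no rule that uses only moments up to order $m$ can have worst case Kullback–Leibler or $L_1$ error of smaller order than $m^{-\beta}$. The exponential polynomial method attains this bound in Kullback–Leibler distance, with no smoothness or positivity conditions. It does not attain the $L_1$ bound when $d=1$ and $\beta>1$: with a flat start density its worst case exponent is then at most $(\beta+1)/2$. A simple modification is optimal for both distances. For $d=1$ the corresponding limitations, with $a$ in place of $\beta$, hold for a topologically generic fixed base measure.

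**AMS Mathematics Subject Classifications:** 62G99, 62F15, 44A60, 41A25.

**Key words:** Dirichlet process, information projection, lower bounds, maximum entropy, moment problem, nonparametric Bayes, random means.

## 1. Introduction and Summary

Let $Q\sim\mathrm{Dir}(aQ_0)$ be a Dirichlet process (Ferguson, 1973), with strength $a>0$ and base probability measure $Q_0$ on the cube $[0,1]^d$. We study the density $f$ of
$$\theta=\int y\,\mathrm dQ(y).$$
Any vector of $d$ Dirichlet means of bounded functions takes this form after rescaling. Exact expressions for such distributions go back to Cifarelli and Regazzini (1990) and rest on transform inversion; see Regazzini et al. (2002), Lijoi and Regazzini (2004), Lijoi and Prünster (2009) and Dolera and Favaro (2026).

The moments of $\theta$ are much easier to compute than its density. Hjort and Ongaro (2005, Section 6.3) therefore suggested minimising the Kullback–Leibler distance $K(f,g)=\int f\log(f/g)$ over densities $g$ whose logarithm is a polynomial of degree at most $m$. We use total degree when $d>1$, and a flat start density until Section 6. The minimiser $f_m$ is the unique member of the family that shares the moments of $f$ up to order $m$, and its coefficients depend continuously on these moments (Barndorff-Nielsen, 1978, Ch. 9). Put
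$$K_m=K(f,f_m),\qquad e_m=\|f-f_m\|_1 .$$
Hjort and Ongaro reported good numerical experience, but noted that precise error results were missing.

The same method is used for other random means by Epifani et al. (2003), and is compared with its competitors on examples by Epifani et al. (2009). Bec et al. (2026) give a recent treatment of reconstruction from moments by minimum divergence. For general densities, Borwein and Lewis (1991) prove convergence under finite entropy. The closest result on rates is that of Barron and Sheu (1991), where $K_m=O(m^{-2r})$ if $\log f$ has $r$ square integrable derivatives. Dirichlet means often violate this condition, since their densities may have infinite peaks and may vanish on parts of the cube.

We ask how good the method is for an arbitrary base measure, and how much any other use of the moments could gain. An *$m$-moment rule* is any map from the moments of $\theta$ of order at most $m$ to densities on the cube. For $0<p<1$ and $\ell>0$, let $\mathcal C(p,\ell)$ be the class of $Q_0$ that give mass at most $p$ to every closed slab of width $\ell$ between parallel hyperplanes. For $d=1$ the slabs are intervals. Write
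$$\beta=a(1-p).$$
If $p$ exceeds the supremum of the masses that $Q_0$ gives to hyperplanes, then $Q_0\in\mathcal C(p,\ell)$ for some $\ell$. Otherwise a sequence of shrinking slabs would converge to a hyperplane of mass at least $p$. The same argument shows that the classes cover every $Q_0$ not carried by a hyperplane, that is, every case in which $\theta$ can have a density.

Section 2 represents $f$ as a positive mixture of smooth bumps, few of which are narrow. In Section 3 this gives $K_m=O(m^{-\beta})$ uniformly over $\mathcal C(p,\ell)$, along with a modified rule that has the same rate in $L_1$ as well. Section 4 shows that no $m$-moment rule can improve on either rate when $\ell\le p^2/(16d)$. It also shows, for $d=1$, that the moments leave an $L_1$ uncertainty of order at least $m^{-a}$ even at the uniform base measure.

Section 5, also for $d=1$, shows that the unmodified method is not optimal in $L_1$ when $\beta>1$. Its worst case exponent lies between $\beta/2$ and $(\beta+1)/2$, so that for large $\beta$ about half of the attainable exponent is lost. We then pass from worst cases to fixed, generic base measures. Section 6 comments on posterior distributions and on what is left open.

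Four facts from Hjort and Ongaro (2005) will be used. The vector versions of the first two follow by taking linear combinations.

- (F1) The moments of $\theta$ of order at most $m$ are polynomials in those of $Q_0$ of order at most $m$ (their Proposition 4).
- (F2) If $Q_0=\sum_i p_iQ_i$ is a finite mixture, then $\theta=_d\sum_iD_i\theta_i$. Here $D$ is Dirichlet with parameters $ap_i$, the variable $\theta_i$ is a mean from $\mathrm{Dir}(ap_iQ_i)$, and $D,\theta_1,\theta_2,\dots$ are independent (Proposition 9).
- (F3) For fixed strength, the law of the mean determines the base measure, among those on the real line with a finite logarithmic moment (Proposition 3; also Lijoi and Regazzini, 2004).
- (F4) For $d=1$ and $\operatorname{Im}z>0$, one has $\mathrm E(z-\theta)^{-a}=\exp\{-a\int\log(z-y)\,\mathrm dQ_0(y)\}$. This is the Cifarelli–Regazzini identity (their (2.5)).

Throughout, $q$ is a fixed integer larger than $a+d$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $m$. In Sections 2 and 3 they depend only on $a,d,p,\ell$.

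## 2. Representation as a Mixture of Smooth Bumps

By a *bump* with centre $z$ and radius $R\in(0,1]$ we mean a function
$$\psi(x)=R^{-d}\varphi\big((x-z)/R\big)^q,$$
where $\varphi\ge0$ is of class $C^q$, vanishes outside the unit ball, and has all partial derivatives of orders $0,\dots,q$ bounded by 1. Each term in a $k$th derivative of $\varphi^q$ retains at least $q-k$ undifferentiated factors. Hence
$$|\nabla^k\psi(x)|\le CR^{-k}\,\psi(x)^{1-k/q}\big(R^{-d}I\{|x-z|\le R\}\big)^{k/q}\quad\text{for }1\le k\le q.\tag{2.1}$$

PROPOSITION 1. *If $Q_0\in\mathcal C(p,\ell)$, then $\theta$ has a density $f=\int\psi\,\mathrm dW(\psi)$, where $W$ is a positive measure on bumps with*
$$W\{R\le r\}\le Cr^\beta\quad\textit{for }0<r\le1.\tag{2.2}$$

*Proof.* Divide the cube into a bounded number of small cubes of diameter at most $\ell/4$. Let $A_1,\dots,A_N$ be those with $\alpha_i=aQ_0(A_i)>0$. By (F2), $\theta=_d\sum_iD_i\theta_i$, with $\theta_i$ in the closure of $A_i$. The conclusion is preserved under mixing, so we condition on $\theta_i=y_i$.

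If $y_i$ is within $\ell/4$ of a given hyperplane, then $A_i$ is within $\ell/2$ of it. Consequently, for every hyperplane,
$$\sum\{\alpha_i: y_i\text{ is farther than }\ell/4\text{ from the hyperplane}\}\ge\beta.\tag{2.3}$$

Choose a smooth $\eta\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}\eta(2^jt)^q=1$ on $(0,1]$. Split the law of $D$ into pieces indexed by $k\in\{0,1,\dots\}^N$, by multiplying its density by $\prod_i\eta(2^{k_i}D_i)^q$. Let $E_k$ be the part of the simplex on which $1/4\le2^{k_i}D_i\le4$ for all $i$.

Fix $k$, and let $i_0$ minimise $k_i$. For $j=1,\dots,d$, let $i_j$ minimise $k_i$ among the indices for which $y_i$ is farther than $\ell/4$ from the affine span of $y_{i_0},\dots,y_{i_{j-1}}$. Such indices exist by (2.3), and ties are broken by taking the smallest index. The sets of candidates decrease, so $k_{i_0}\le\dots\le k_{i_d}$. Put $S=\{i_0,\dots,i_d\}$ and $R=R(k)=2^{-k_{i_d}}$. Applying (2.3) to the last span gives
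$$\sum_{i\in T(k)}\alpha_i\ge\beta,\qquad\text{where }T(k)=\{i:2^{-k_i}\le R\}.\tag{2.4}$$

Use $u=(D_{i_1},\dots,D_{i_d})$ and $v=(D_i)_{i\notin S}$ as coordinates on the simplex, and write $\Delta(u,v)$ for the Dirichlet density. Take a smooth $\chi\ge0$, supported in the ball of radius $1/(4d)$, with $\int\chi^q=1$. The density of piece $k$ equals
$$\int_{\{u':\,(u',v)\in E_k\}}\Delta(u',v)\,R^{-d}\varphi_{u',v}(u)^q\,\mathrm du',$$
where
$$\varphi_{u',v}(u)=\chi\Big(\frac{u-u'}R\Big)\prod_{i=1}^N\eta\big(2^{k_i}D_i(u,v)\big)\prod_{i\in S}\Big\{\frac{D_i(u,v)}{D_i(u',v)}\Big\}^{(\alpha_i-1)/q}.$$
The restriction to $E_k$ loses nothing. Indeed, where $\chi\ne0$ we have $|D_i(u,v)-D_i(u',v)|\le R/4\le2^{-k_i}/4$ for $i\in S$. Since $0<\alpha_i\le a$, the $u$-derivatives of $\varphi_{u',v}$ of order $j\le q$ are bounded by $CR^{-j}$.

For fixed $v$ the map $u\mapsto\sum_iD_iy_i$ is affine. Its matrix has columns $y_{i_j}-y_{i_0}$, norm at most $d$, and determinant at least $(\ell/4)^d$ in absolute value. It therefore carries the density $R^{-d}\varphi_{u',v}^q$ to a bounded multiple of a bump of radius $R$. Thus piece $k$ contributes bumps of radius $R(k)$, with total weight at most $C\Pr\{D\in E_k\}$.

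No point belongs to more than $5^N$ of the sets $E_k$. If $R(k)\le r$ and $D\in E_k$, then $\sum_{i\in T(k)}D_i\le4Nr$. By (2.4) this sum is stochastically at least as large as a $\mathrm{Beta}(\beta,a-\beta)$ variable. There are at most $2^N$ possible sets $T(k)$, and (2.2) follows. □

Decompositions into smooth atoms are familiar from the theory of Besov spaces (Frazier and Jawerth, 1985). What matters here is that the weights are positive and the atoms are high powers, since this allows us to take logarithms.

## 3. Upper Bounds for Moment Approximations

Summing (2.2) over dyadic ranges of $R$, and using $q>\beta$, gives
$$\int_{R>1/m}(mR)^{-q}\,\mathrm dW+\int_{R\le1/m}\Big(1+\log\frac1{mR}\Big)\mathrm dW\le Cm^{-\beta}.\tag{3.1}$$

We also need a standard smoothing device. Let $\kappa$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform is real, even in each variable, equal to 1 near the origin, and supported in $\{\sum|\xi_i|\le1\}$. Then $\int\kappa=1$ and all higher moments of $\kappa$ vanish. Put
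$$\kappa_m(\tau)=m^d\kappa(m\tau),\qquad x(\tau)=(2\cos\tau_1,\dots,2\cos\tau_d).$$
If $L$ is even and $2\pi$-periodic in each variable, then $L*\kappa_m$ is a polynomial in $x(\tau)$ of total degree at most $m$.

THEOREM 1. *For all $Q_0\in\mathcal C(p,\ell)$ and $m\ge1$, one has $K_m\le Cm^{-\beta}$.*

*Proof.* We first replace $f$ by a positive function with a smooth logarithm. Let $\Phi_s(x)=s^{-d}(1+|x|^2/s^2)^{-(d+1)/2}$, and attach to each bump the function
$$\psi^*(x)=\begin{cases}(mR)^{-q}\,\Phi_R(x-z)&\text{if }R>1/m,\\ \Phi_{1/m}(x-z)&\text{if }R\le1/m.\end{cases}$$
Define
$$g=\int_{R>1/m}\psi\,\mathrm dW,\qquad H=\int\psi^*\,\mathrm dW,\qquad F=g+H,\qquad\rho=(H/F)^{1/q}.$$
By (3.1), both $\int H$ and $\int(f-g)$ are at most $Cm^{-\beta}$. From the corresponding properties of $\Phi_s$ for $s\ge1/m$ we get
$$|\nabla^kH|\le Cm^kH\quad(k\le q),\qquad H(y)\le(1+m|x-y|)^{d+1}H(x).\tag{3.2}$$

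For $R>1/m$, inequality (2.1) gives $|\nabla^k\psi|\le Cm^k\psi^{1-k/q}(\psi^*)^{k/q}$, and we also have $\psi\le Cm^q\psi^*$. By Hölder's inequality, $|\nabla^kg|\le Cm^kg^{1-k/q}H^{k/q}$. It follows that $c/m\le\rho\le1$ and $|\nabla^kF|\le C(m\rho)^kF$. The chain rule then yields
$$|\nabla^k\log F|\le C(m\rho)^k\quad\text{for }1\le k\le q.\tag{3.3}$$

Next we show that $\rho$ varies slowly. Write $\lambda=1+m|x-y|$. Integrating $|\nabla F^{1/q}|\le CmH^{1/q}$ along a segment, and using (3.2) and $q\ge d+1$, we find
$$F(x)^{1/q}\le F(y)^{1/q}+C\lambda^2H(y)^{1/q}\le C\lambda^2F(y)^{1/q}.$$
Since also $H(y)^{1/q}\le\lambda H(x)^{1/q}$, this gives
$$\rho(y)\le C(1+m|x-y|)^3\rho(x).\tag{3.4}$$

Now let $L(\tau)=\log F(x(\tau))$, and define the polynomial $P$ by $P(x(\tau))=(L*\kappa_m)(\tau)$. By (3.3) and $m\rho\ge c$, we have $|\nabla^qL(\tau)|\le C\{m\rho(x(\tau))\}^q$. Taylor's formula, the vanishing moments of $\kappa$ and (3.4) show that on the cube
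$$|P-\log F|\le C\rho^q\int|\kappa(v)|\,|v|^q(1+2|v|)^{3q}\,\mathrm dv\le CH/F\le C.\tag{3.5}$$

With $Z=\int_{[0,1]^d}e^P$, the definition of $f_m$ gives
$$K_m\le\int f\log(f/F)+\int f(\log F-P)+\log Z.$$
By (3.5), the second term is at most $C\int H+C\int(f-g)$. Also $Z\le\int F(1+CH/F)\le1+C\int H$. For the first term, the log-sum inequality gives pointwise
$$f\log(f/F)\le\int_{R\le1/m}\psi\log(\psi/\psi^*)\,\mathrm dW.$$
For these bumps $\psi/\psi^*\le C(mR)^{-d}$ and $\int\psi\le C$. All three terms are therefore at most $Cm^{-\beta}$, by (3.1). □

Bounds on derivatives by fractional powers of the function itself are studied by Ray and Schmidt-Hieber (2017). Related conditions on derivatives of $\log f$ appear in Kruijer et al. (2010), for Kullback–Leibler approximation by kernel mixtures. Above, such bounds are obtained for the auxiliary function $F$, and nothing of the kind is assumed for $f$.

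Pinsker's inequality turns Theorem 1 into $e_m\le Cm^{-\beta/2}$ only. To do better we bring in a linear approximation. For a function $h$ on the cube, extended by zero, write $h^\sharp(\tau)=h(x(\tau))\prod_i|2\sin\tau_i|$. Define $s_m$ on the cube by
$$s_m^\sharp(\tau)=(f^\sharp*\kappa_m)(\tau)\quad\text{for }x(\tau)\in[0,1]^d.$$
The Fourier coefficients of $f^\sharp$ are constant multiples of $\mathrm E\prod_iT_{k_i}(\theta_i/2)$, where $T_k$ is the Chebyshev polynomial and $\theta_i$ now denotes a coordinate of $\theta$. Thus $s_m$ is computed from the moments of order at most $m$.

PROPOSITION 2. *Let $\widetilde f_m$ be $\max(s_m,f_m/2)$, normalised to integrate to one. For all $Q_0\in\mathcal C(p,\ell)$,*
$$\|f-\widetilde f_m\|_1+K(f,\widetilde f_m)\le Cm^{-\beta}.$$

*Proof.* Almost all bumps under $W$ are supported in the cube, and the factors $|\sin\tau_i|$ are smooth near the corresponding set of $\tau$. Hence $\|\nabla^q\psi^\sharp\|_1\le CR^{-q}$ over a period, and Taylor's formula gives $\|\psi^\sharp-\psi^\sharp*\kappa_m\|_1\le C\min\{1,(mR)^{-q}\}$. By (3.1), $\|f-s_m\|_1\le Cm^{-\beta}$.

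Let $h=\max(s_m,f_m/2)$ and $\Lambda(u,v)=u\log(u/v)-u+v\ge0$, so that $K_m=\int\Lambda(f,f_m)$. Then
$$|f-h|\le|f-s_m|+(f_m/2-f)_+\le|f-s_m|+C\Lambda(f,f_m).$$
Where $f\le4h$ we have $\Lambda(f,h)\le(f-h)^2/h\le3|f-h|$. Elsewhere $f>2f_m$, and $\Lambda(f,h)\le f\log(2f/f_m)\le C\Lambda(f,f_m)$. So $\|f-h\|_1$ and $\int\Lambda(f,h)$ are both at most $Cm^{-\beta}$. Finally, $\|f-\widetilde f_m\|_1\le2\|f-h\|_1$ and $K(f,\widetilde f_m)\le\int\Lambda(f,h)$. □

## 4. Lower Bounds for Arbitrary Rules

By (F1), two base measures with the same moments up to order $m$ receive the same answer from every $m$-moment rule. Pairs with matching moments are a classical source of lower bounds; see Lepski et al. (1999) and Kong and Valiant (2017). Our task is to find pairs that remain far apart after Dirichlet averaging.

### 4.1. THE WORST CASE RATE

We place a cluster of mass $p$ and width $1/m$ to the left of the remaining mass, and let the two measures differ in its fine structure. Take $d=1$, numbers $0<x_0<x_1\le1$, and a probability measure $\nu$ on $[x_1,1]$. Write $x_0=(1+\cos\tau_0)/2$ with $0<\tau_0<\pi$. For $m\ge2$, let $V_m^\pm$ have density on $(-\pi m,\pi m)$ proportional to
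$$\Big\{\frac{\sin(v/2)}{m\sin(v/(2m))}\Big\}^{2q}\{1\pm\cos((q+1)v)\}.\tag{4.1}$$
The first factor is a generalised Jackson kernel (DeVore and Lorentz, 1993). Let $\mu_m^\pm$ be the law of a variable that equals $0$ with probability $m^{-q}$, and otherwise equals $\{1+\cos(\tau_0+V_m^\pm/m)\}/2$. Put
$$Q_m^\pm=p\mu_m^\pm+(1-p)\nu,\tag{4.2}$$
and let $h_m^\pm$ be the densities of the corresponding means. Constants may now depend also on $x_0$ and $\nu$.

PROPOSITION 3. *The measures $Q_m^+$ and $Q_m^-$ have the same moments up to order $m$. Furthermore $\mu_m^\pm$ converges weakly to the point mass at $x_0$, and for all large $m$*
$$\int\Big(\sqrt{h_m^+}-\sqrt{h_m^-}\Big)^2\ge cm^{-\beta}.$$

*Proof.* In the variable $\tau=v/m$, the first factor of (4.1) is a trigonometric polynomial of degree $q(m-1)$. Its product with $\{1+\cos(\tau_0+\tau)\}^j$, for $0\le j\le m$, has degree below $(q+1)m$. This product is therefore orthogonal to $\cos((q+1)m\tau)$, which proves that the moments agree.

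The first factor is at most $\min\{1,(\pi/|v|)^{2q}\}$. Hence, for $Y\sim\mu_m^\pm$, the variables $m(Y-x_0)$ have bounded $q$th absolute moments. They converge in law to $-\frac12(\sin\tau_0)V^\pm$, where $V^\pm$ has density proportional to $\{\sin(v/2)/v\}^{2q}\{1\pm\cos((q+1)v)\}$.

By (F2), $\theta=_d(1-B)\theta_\mu+B\theta_\nu$ with $B\sim\mathrm{Beta}(\beta,ap)$. The variable $Z_m=m(\theta_\mu-x_0)$ is a Dirichlet mean of strength $ap$, whose base measure is the law of $m(Y-x_0)$. By Jensen's inequality, $\mathrm E|Z_m|^q$ is bounded. The base variables can be coupled to converge in $L_1$. Using common stick-breaking weights, we see that $Z_m$ converges in law to the Dirichlet mean $Z^\pm$ of the limiting base measure. By (F3), $Z^+$ and $Z^-$ have different laws.

Fix a real $z$ and write $G=\theta_\nu-x_0\ge x_1-x_0$. For large $m$, the event $\theta\le x_0+z/m$ is the event
$$\frac B{1-B}\le\frac{z-Z_m}{mG-z}.$$
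Now $\Pr\{B/(1-B)\le x\}$ is at most $Cx^\beta$ for all $x>0$, and is asymptotic to $c_1x^\beta$ as $x\downarrow0$, for some $c_1>0$. Since $q>\beta$, uniform integrability gives
$$m^\beta\Pr\{\theta\le x_0+z/m\}\to c_1\,\mathrm EG^{-\beta}\;\mathrm E(z-Z^\pm)_+^\beta.\tag{4.3}$$

The two limits differ for some $z$. Otherwise fractional integration of order $q-\beta$ would give $\mathrm E(z-Z^+)_+^q=\mathrm E(z-Z^-)_+^q<\infty$ for all $z$, and $q$ differentiations would identify the two laws. For such a $z$, take $A=[0,x_0+z/m]$ in the inequality
$$\int\Big(\sqrt{h_m^+}-\sqrt{h_m^-}\Big)^2\ge\Big\{\Big(\int_Ah_m^+\Big)^{1/2}-\Big(\int_Ah_m^-\Big)^{1/2}\Big\}^2,$$
and apply (4.3). □

THEOREM 2. *Let $a>0$, $d\ge1$, $0<p<1$ and $0<\ell\le p^2/(16d)$. Let the loss be either $K(f,\widehat f)$ or $\|f-\widehat f\|_1$. Then, for all $m\ge1$,*
$$cm^{-\beta}\le\inf_{\widehat f}\ \sup_{Q_0\in\mathcal C(p,\ell)}\mathrm{loss}\le Cm^{-\beta},$$
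*where the infimum is over all $m$-moment rules and the constants depend only on $a,d,p,\ell$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, use (4.2) with a fixed $x_0\le1/4$. Let $\nu$ have mass $p/2$ at the point 1 and be otherwise uniform on $[1/2,1]$.

Consider an interval of length $p/8$. If it misses $[1/2,1]$, its mass under $Q_m^\pm$ is at most $p$. If it meets $[1/2,1]$, it lies to the right of $3/8$, and its mass is at most $p/4+p/2+o(1)$. Thus $Q_m^\pm\in\mathcal C(p,p/8)$ for large $m$.

For $d>1$, take the product of $Q_m^\pm$ with the uniform law on $[0,1]^{d-1}$. Consider a slab of width $\ell$ with unit normal $u$. If $|u_j|\ge\ell/p$ for some $j\ge2$, integrating over coordinate $j$ shows that its mass is at most $p$. Otherwise $|u_1|\ge1/2$, and within the cube the slab confines the first coordinate to an interval of length $2d\ell/p\le p/8$. So both product measures belong to $\mathcal C(p,\ell)$. Their moments agree up to order $m$.

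A rule returns the same $\widehat f$ for both measures. Hellinger distance does not increase on taking marginals. By Proposition 3 and the triangle inequality, one of the two true densities therefore satisfies $\int(f^{1/2}-\widehat f^{1/2})^2\ge cm^{-\beta}$. Both losses dominate this quantity. The finitely many small $m$ are covered by a pair constructed for a larger $m$. □

### 4.2. REGULAR BASE MEASURES

The measures (4.2) are very irregular. In $L_1$, however, an obstruction of order $m^{-a}$ is present at ordinary base measures too.

PROPOSITION 4. *Let $d=1$, and suppose that $Q_0$ dominates a positive multiple of Lebesgue measure on some interval. For all large $m$ there is a base measure with the same moments up to order $m$ whose mean has a density $\bar f$ with $\|f-\bar f\|_1\ge cm^{-a}$.*

*Proof.* After an affine change of variable, $Q_0$ has bounded support and $\mathrm dQ_0\ge c_0\,\mathrm dy$ on $[-1,1]$. Add to $Q_0$ the signed measure $\mathrm d\sigma=c_0\sin\{(m+2)\arccos y\}\,\mathrm dy$ on $[-1,1]$. It annihilates polynomials of degree at most $m$, by orthogonality of the Chebyshev polynomials of the second kind.

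Put $U(z)=\int\log(z-y)\,\mathrm dQ_0$ and $\delta(z)=\int\log(z-y)\,\mathrm d\sigma$. Write $z=(\zeta+1/\zeta)/2$ with $|\zeta|<1$. The classical formula for the Cauchy transform of these polynomials gives
$$\delta'(z)=\pi c_0\zeta^{m+2},\qquad\delta(z)=\frac{\pi c_0}2\Big(\frac{\zeta^{m+3}}{m+3}-\frac{\zeta^{m+1}}{m+1}\Big).$$
Take $z=x+i/m$ with $|x|\le1/2$. Then $|\zeta|\ge1-C/m$, so that $|\delta'|\ge c$ and $|\delta|\le C/m$ for large $m$. Differentiating (F4) for both measures, we obtain
$$\int(z-t)^{-a-1}\{\bar f(t)-f(t)\}\,\mathrm dt=e^{-aU}\{U'(e^{-a\delta}-1)+\delta'e^{-a\delta}\}.$$
Here $|e^{-aU}|\ge c$, and $U'(x+i/m)/m\to0$ unless $x$ is an atom of $Q_0$. By Fatou's lemma, the modulus of the right side has integral at least $c$ over $|x|\le1/2$ for large m. The corresponding integral of the left side is at most $Cm^a\|f-\bar f\|_1$. □

If such a $Q_0$ has no atoms, Proposition 2 gives $L_1$ error $O(m^{-\gamma})$ for every $\gamma<a$, so the two exponents meet.

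## 5. Results for the $L_1$ Error of the Unmodified Method

In this section $d=1$. We show that the modification in Proposition 2 is needed. In (4.2) the difficulty sits where the density is small, and one might expect its $L_1$ cost to be equally small. Exact moment matching with a polynomial exponent forces a larger error.

### 5.1. A CONVERSE TO PINSKER'S INEQUALITY

Let $\omega$ denote the arcsine law on $[0,1]$, and also its density.

PROPOSITION 5. *Let $f$ be any density on $[0,1]$ for which $\int f\log f$ and $K(\omega,f)$ are finite. Then, for every $n\ge1$,*
$$K_n-K_{n+1}\le2\exp\{K(\omega,f)\}\;e_n(e_n+e_{n+1}+2K_n).\tag{5.1}$$

*Proof.* The polynomial $u=\log(f_{n+1}/f_n)$ equals $\lambda T_{n+1}(2t-1)$ plus terms of degree at most $n$, for some real $\lambda$. We have $\int f_nu\le0$, and $f-f_n$ annihilates the lower terms. Hence
$$K_n-K_{n+1}=\int fu\le\int(f-f_n)u\le|\lambda|e_n.$$
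The function $e^{i(n+1)\tau}u((1+\cos\tau)/2)$ is a polynomial in $e^{i\tau}$ with constant term $\lambda/2$. Jensen's formula, followed by Jensen's inequality, gives
$$|\lambda|/2\le\exp\Big(\int\log|u|\,\mathrm d\omega\Big)\le\exp\{K(\omega,f)\}\int|u|f.$$
Finally, $\int f|\log(f/f_n)|\le K_n+2\int(f_n-f)_+=K_n+e_n$. The same holds for $n+1$, and $K_{n+1}\le K_n$. □

Bounding a leading coefficient by a geometric mean is the device behind Szegő's extremal theorem (Szegő, 1975). To apply (5.1) we need a lower bound for our densities.

PROPOSITION 6. *If $\nu$ in (4.2) has an atom at 1, then for large $m$*
$$K(\omega,h_m^\pm)\le C+q\,\omega([0,4x_0])\log m.$$

*Proof.* Split off the atom at 1 by (F2). This gives $\theta=_dB_1+(1-B_1)X$, where $X$ is the mean of the remaining part and $B_1$ has a Beta law not depending on $m$. Given $X\le t/2$, the density of $\theta$ at $t$ is at least $c\{t(1-t)\}^a$. Thus
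$$h_m^\pm(t)\ge c\{t(1-t)\}^a\Pr\{X\le t/2\}.$$

The variable $X$ is at most the weight that the remaining process gives to $(0,1)$. This weight is $\mathrm{Beta}(\alpha,apm^{-q})$, with $ap/2\le\alpha\le a$. Hence $\Pr\{X\le t/2\}\ge cm^{-q}t^a$ for all $t\in(0,1)$.

By (F2) again, $X\le\theta_\mu+B_2$, where $B_2$ is independent of $\theta_\mu$ and is either zero or has a fixed Beta law. Since $\theta_\mu\to x_0$ in probability, $\Pr\{X\le2x_0\}\ge c$ for large $m$. Therefore $h_m^\pm(t)\ge c\{t(1-t)\}^{2a}$ for $t\ge4x_0$, and the same bound with an extra factor $m^{-q}$ holds for all $t$. Integrate its logarithm against $\omega$. □

The two propositions combine as follows. Let $\nu$ have an atom at 1 and let $\gamma>1/2$. Suppose that for all large $m$ both densities $h_m^\pm$ satisfy
$$e_n+K_n\le Cn^{-\gamma}\quad\text{for all }n\ge m.\tag{5.2}$$
They have the same approximation of degree $m$, so by Proposition 3 one of them has $K_m\ge cm^{-\beta}$. Summing (5.1) over $n\ge m$ for that density gives $cm^{-\beta}\le Cm^{q\omega([0,4x_0])+1-2\gamma}$. Letting $m$ grow, we see that (5.2) implies
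$$2\gamma\le1+\beta+q\,\omega([0,4x_0]).\tag{5.3}$$

THEOREM 3. *Let $d=1$, $\beta>1$ and $\ell\le p^2/16$. For every $\gamma>(\beta+1)/2$,*
$$\limsup_{m\to\infty}\ m^\gamma\sup_{Q_0\in\mathcal C(p,\ell)}\|f-f_m\|_1=\infty.$$
*In particular, $f_m$ does not attain the optimal $L_1$ rate $m^{-\beta}$.*

*Proof.* We may assume $\gamma<\beta$. Use the measures from the proof of Theorem 2, with $x_0$ so small that (5.3) fails. If the limit superior were finite, then (5.2) would hold, by Theorem 1. This is a contradiction. □

### 5.2. FIXED BASE MEASURES

So far the unfavourable base measure has changed with $m$. Give the nondegenerate probability measures on $[0,1]$ the weak topology. They form an open subset of a compact metric space, so Baire's theorem applies.

THEOREM 4. *For each $a>0$ there is a dense $G_\delta$ set of base measures on $[0,1]$, all without atoms, with the following properties.*

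(a) *$K_m=O(m^{-\gamma})$ holds for every $\gamma<a$, and for no $\gamma>a$.*

(b) *$\|f-\widetilde f_m\|_1=O(m^{-\gamma})$ holds for every $\gamma<a$.*

(c) *If $a>1$, then $\|f-f_m\|_1=O(m^{-\gamma})$ holds for no $\gamma>(a+1)/2$.*

*Proof.* The measures without atoms form a dense $G_\delta$ set. For each $p$, any such measure lies in some $\mathcal C(p,\ell)$. The upper bounds therefore follow from Section 3.

For the remaining claims, consider the sets
$$\mathcal U_{\gamma,M}=\{Q_0:K_n>n^{-\gamma}\text{ for some }n\ge M\},\qquad\gamma>a,$$
$$\mathcal V_{\gamma,M}=\{Q_0:e_n>n^{-\gamma}\text{ for some }n\ge M\},\qquad(a+1)/2<\gamma<a.$$
It suffices to show that they are open and dense, and then to intersect over rational $\gamma$ and integer $M$. By (F1), the law of $\theta$ and the density $f_n$ depend continuously on $Q_0$. Both distances are jointly lower semicontinuous under weak convergence, so the sets are open.

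Let $\mathcal O$ be a nonempty open set and let $0<p'<1/2$. Choose $\nu\in\mathcal O$ supported away from 0, with an atom at 1 and with all atoms smaller than $p'$. Choose $p\le p'$ so small that $p\mu+(1-p)\nu\in\mathcal O$ for every probability measure $\mu$. Then, for some $\ell$, all the measures (4.2) lie in $\mathcal O\cap\mathcal C(2p',\ell)$. For large $m$ one of them has $K_m\ge cm^{-\beta}\ge cm^{-a}$. Hence $\mathcal O$ meets $\mathcal U_{\gamma,M}$.

For $\mathcal V_{\gamma,M}$, take $p'$ with $a(1-2p')\ge\gamma$, and take $x_0$ with $q\,\omega([0,4x_0])<2\gamma-1-a$. If $\mathcal O$ missed $\mathcal V_{\gamma,M}$, then Theorem 1 would give (5.2). This contradicts (5.3), since $\beta<a$. □

## 6. Posterior Distributions and Other Developments

(1) After observations $y_1,\dots,y_n$ in the cube, the process is Dirichlet with parameter $aQ_0+\sum_i\delta_{y_i}$. Suppose that $n\ge d$, that $Q_0$ gives mass zero to hyperplanes, and that no hyperplane contains more than $d$ observations. Section 3 then gives $K_m=O(m^{-\gamma})$ and $\|f-\widetilde f_m\|_1=O(m^{-\gamma})$ for the posterior density, for every $\gamma<a+n-d$. The constants depend on the data.

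(2) Section 3 uses only the representation (2.2), which is preserved under mixing. The upper bounds therefore hold for mixtures of Dirichlet processes with fixed strength and a random base measure in $\mathcal C(p,\ell)$.

(3) Hjort and Ongaro allow the exponential polynomial to be multiplied by a start density $f_0$. Theorem 1 remains valid for a fixed $f_0$ whose logarithm extends to a $C^q$ function on $\mathbb R^d$, since convolution with $\kappa_m$ approximates it uniformly to order $m^{-q}$. Section 4 covers every start density chosen from the moments. It does not cover one estimated from simulations of $\theta$, which carry further information.

(4) The rates in Theorems 2–4 concern worst cases and generic cases, and special base measures can do better. For example, the arcsine base measure with $a=1/2$ has a uniformly distributed mean, so that $f_m=f$.

(5) For $d=1$ and $\beta>1$, Pinsker's inequality and Theorem 3 place the worst case $L_1$ exponent of the unmodified method in $[\beta/2,(\beta+1)/2]$. We have not determined its exact value.
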